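# Lower Bounds for Monotone Embeddings of Partial First-In-First-Out Traffic Flow Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed monotone traffic network embeds in a monotone system, one trajectory of which bounds the traffic produced by every demand in a box. We ask how far better decomposition functions or larger embeddings can improve such bounds. We study the worst-case long-run flow on one exit of an acyclic network with $m$ entries and three-link junctions, where a fraction $\eta$ of the flow at each diverge is first-in-first-out (FIFO). We allow any computation made of order-preserving steps that each read a bounded number of variables. For $\eta=0$, the standard embedding converges to the exact value. For $\eta=1$, polynomially many steps give the value within a factor $O(\sqrt m)$, and on some networks any smaller exponent requires $\exp(m^{\Omega(1)})$ steps. For each fixed $0<\eta<1$, no factor can be guaranteed in $\exp(m^{1/6-o(1)})$ steps. We construct networks on which every valid bound of that size equals or exceeds the exit's capacity for some demand box, while the true value is arbitrarily small.

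## I. Introduction

A queue on one branch of a diverging junction may hold up vehicles headed for the other branch. This is the *first-in-first-out (FIFO)* effect. Non-FIFO models ignore it, while in full FIFO models a jammed branch stops the junction. The *partial FIFO* models of Coogan, Arcak, and Kurzhanskiy [1] subject a fraction $\eta$ of the traffic to the effect.

Non-FIFO networks are monotone [2], so the largest demand produces the largest densities. FIFO destroys this property, but the full and partial FIFO models of [1], [3] are *mixed monotone*: they embed in a monotone system of twice the dimension. Such embeddings are used to prove convergence [1], [3] and to bound reachable sets [4].

The embedding can be conservative, and several refinements and alternatives are known. These include tight decomposition functions [5], polyhedral orders for FIFO diverges [6], and monotone estimates of regions of attraction [7]. On the negative side, a computer-assisted example shows that acyclic full FIFO networks need not return to free flow [8]. That is a limit on the dynamics. To our knowledge, there is no lower bound on the effort that monotone methods need to certify a true statement about a traffic network.

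Here, we prove such lower bounds. We consider acyclic networks with three-link junctions and the rule of [1, Example 4]. The demand at each of $m$ entries varies between zero and a given limit, and the task is to bound the long-run flow on one exit. We allow any sequence of order-preserving steps that each read a bounded number of variables. There are three regimes.

- For $\eta=0$, the embedding of [1] has additive error $O(1/K)$ after $K$ Euler steps (Proposition 1).
- For $\eta=1$, that embedding can lose a factor $m$. The loss can be reduced to $O(\sqrt m)$, and polynomially many steps cannot lower the exponent, although a linear program gives the exact value (Theorem 1).
- For fixed $0<\eta<1$, even $\exp(m^{1/6-o(1)})$ steps cannot guarantee any factor (Theorem 2).

In this sense, partial FIFO is harder for monotone methods than either extreme. The lower bounds need no complexity assumption. They are asymptotic and hold on specially constructed networks with $O(m^{3/2})$ links.

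Our computations are the monotone real circuits of Pudlák [9]. We analyze them with Razborov's approximation method [10], in the form based on spread families [11], [12]. That method has recently given strong Boolean lower bounds for approximating cliques [13] and for perfect matching [14], [15], a problem that linear programming solves. The use of monotone circuit bounds to limit computation with uncertain inputs comes from work on hazard-free circuits [16]. Our $\sqrt m$ upper bound follows the idea of sketching valuation functions [17]. We contribute the connection to embedding systems, a point–line instance that attains the sharp exponent for real-valued steps, and traffic networks that realize and amplify this instance under all time-varying demands.

Section II gives the model, and Section III defines monotone bounds. Section IV finds demand patterns that short monotone computations cannot separate. Sections V and VI apply this to full and partial FIFO networks. Section VII treats decomposition functions at a junction with many inputs, and Section VIII concludes.

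## II. Network Flow Model

A network is a finite acyclic directed graph with link set $\mathcal L$. Links with no upstream link are *entries*, and there are $m$ of them. Links with no downstream link are *exits*. Every junction is a *merge*, with two incoming links and one outgoing link, or a *diverge*, with one incoming link and two outgoing links.

Link $l$ has density $x_l\in[0,\bar x_l]$, a strictly increasing demand $d_l(x_l)$ with $d_l(0)=0$, and a strictly decreasing supply $s_l(x_l)$ with $s_l(\bar x_l)=0$. Both functions are Lipschitz. They cross at a density $x_l^{\rm c}$, where their common value is the *capacity* $C_l$. A *linear link of capacity $C$* has $d(x)=x$ and $s(x)=2C-x$.

An entry $l$ receives $\min\{\delta_l(t),s_l\}$, where $\delta$ is the exogenous demand. An exit $l$ discharges $d_l$. At a merge of $j$ and $k$ into $l$,
$$f_{k\to l}=d_k\min\{1,\ s_l/(d_j+d_k)\},$$
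with $f_{k\to l}=0$ if $d_k=0$. At a diverge from $k$ to $l$ and $j$, with positive turn ratios $\beta_l+\beta_j=1$, put
$$\mu=\min\{d_k,\ s_l/\beta_l,\ s_j/\beta_j\}.$$
Following [1, Example 4], with one value $\eta\in[0,1]$ for all diverges, the flow to $l$ is the sum of
$$f^{\rm F}_{k\to l}=\eta\beta_l\mu,\qquad f^{\rm NF}_{k\to l}=\min\{(1-\eta)\beta_ld_k,\ s_l-f^{\rm F}_{k\to l}\}.$$
Therefore
$$f_{k\to l}=\min\{s_l,\beta_l\nu\}\ge\beta_l\mu,\qquad \nu:=\eta\mu+(1-\eta)d_k\le d_k. \tag{1}$$
Each density changes at the rate inflow minus outflow, which defines $\dot x=F(x,\delta)$.

We use two elementary facts. First, consider link flows that are conserved, obey the turn ratios, and do not exceed the capacities. Choosing densities whose demands equal these flows gives an equilibrium under the corresponding constant $\delta$, because no supply restricts any flow. We call it a *free-flow equilibrium*.

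Second, write $a^+=\max\{a,0\}$. For almost every $t$,
$$\tfrac{d}{dt}(x_l-x_l^{\rm c})^++(\text{outflow of }l)\le C_l.$$
Hence long-run average flows never exceed capacity.

Fix an exit $o$. For $u\in\mathbb R^m_{\ge0}$, the *worst-case flow* is
$$V(u)=\sup\ \limsup_{t\to\infty}\frac1t\int_0^t d_o(x_o(t'))\,dt',$$
where the supremum is over all initial states and all piecewise continuous demands with $0\le\delta(t)\le u$. The trivial bound is $V(u)\le C_o$.

## III. Monotone Bounds on Traffic Flow

**Definition 1 (Monotone bound).** A *monotone program* of size $N$ and fan-in $w$ is a list of real functions $v_1,\dots,v_N$ of $u$, called *steps*, with two properties:

1. Each $v_j$ has at most $w$ *predecessors* among $u_1,\dots,u_m,v_1,\dots,v_{j-1}$.
2. If no predecessor of $v_j$ is larger at $u$ than at $u'$, then $v_j(u)\le v_j(u')$.

The output $U=v_N$ is a *monotone bound* if $U(u)\ge V(u)$ for all $u$.

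The program may depend on the network in any way. Its steps need not be continuous or easy to evaluate.

We first check that the method of [1] has this form. A *decomposition function* for $F$ is a locally Lipschitz function $g(x,y)$ with $g(x,x)=F(x)$, such that $g_l$ is nondecreasing in $x_j$ for $j\ne l$ and nonincreasing in $y$. By [1, Theorem 1 and Proposition 1], one is obtained for each fixed $\delta$ by a single change to $F_l$: in the FIFO inflow $f^{\rm F}_{k\to l}$ at a diverge, read the density of the other branch from $y$.

For demands in $[0,u]$, the embedding system is
$$\dot x=g(x,y;0),\qquad \dot y=g(y,x;u),\qquad (x(0),y(0))=(0,\bar x).$$
Its lower half stays at zero. Put $G(y,u)=g(y,0;u)$, and let $1/h$ be a Lipschitz constant of $G$ in $y$, valid for all $u$. Define
$$y^0=\bar x,\qquad y^{K+1}=y^K+hG(y^K,u),\qquad U_K(u)=d_o(y^K_o).$$

**Proposition 1.** *For $K\ge1$, $U_K$ is a monotone bound of fan-in $5$ and size $K|\mathcal L|+1$. If $\eta=0$, then*
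$$U_K(u)-V(u)\le\frac{1}{hK}\sum_l\bar x_l\quad\text{for all }u.$$

*Proof.* The map $(y,u)\mapsto y+hG(y,u)$ is nondecreasing, and each of its coordinates reads at most five variables. Since $G(0,u)\ge0\ge G(\bar x,u)$, it preserves $[0,\bar x]$, and $y^K$ is nonincreasing in $K$.

The solution of the cooperative system $\dot y=G(y,u)$ from $\bar x$ decreases to an equilibrium $y^*$ [18, Ch. 3, Prop. 2.1]. It dominates every traffic trajectory, because $F(y,\delta)\le G(y,u)$ for $\delta\le u$. The point $y^*$ is fixed by the Euler map, so $y^*\le y^K$. Thus $V(u)\le d_o(y^*_o)\le U_K(u)$.

If $\eta=0$, then $G=F$, so $y^*$ is a traffic equilibrium and $V(u)=d_o(y_o^*)$. Compared with $y^*$, the state $y^j\ge y^*$ admits no more flow at any entry and discharges no less at any exit. For $j<K$, this gives
$$\sum_l(y^{j+1}_l-y^j_l)\le-h\,(U_K(u)-V(u)).$$
Summing over $j$ completes the proof. ∎

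More generally, take any embedding of dimension $D$ that is monotone in its state and in $u$ for an orthant order. Advance it $K$ times by an order-preserving scheme whose coordinate updates and output each read at most $w$ variables. After sign changes, this is a monotone program of size $O(DK)$. The definition thus covers other local decomposition functions, auxiliary variables, and minima of several embeddings.

Our lower bounds constrain the product $DK$. They do not apply to steps that fail to preserve order, or to steps that read the whole network, such as solving a large linear program.

## IV. Demand Patterns That Monotone Programs Cannot Separate

Let $q\ge5$ be prime and $m=q^2$. Identify the entries with the points of $\Pi=\mathbb F_q^2$. A *line* is one of the $m$ nonvertical lines of $\Pi$. A uniformly random line contains a given point with probability $1/q$, and two given distinct points with probability at most $1/q^2$. For integers $w\ge1$ and $n\ge2$, put
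$$\kappa=\lceil\log_2m\rceil+2,\qquad c=3\kappa w^2n^3 .$$
A set $S\subseteq\Pi$ is *thin* if it has $q$ points and no line contains more than $\kappa$ of them. A random set $B\subseteq \Pi$ is *spread* if $\Pr(A\subseteq B)\le(2/q)^{|A|}$ for every $A\subseteq\Pi$.

**Lemma 1.** *Let $b,j$ be positive integers, and let $B$ be spread with $|B|\le b$ always. With probability at least $1-2^{-j}$, the union of $3b^2j$ independent uniform lines contains some set in the support of $B$.*

*Proof.* By independence, it suffices to treat $j=1$. Divide the lines into $b$ groups of $3b$. Let $Y_k(p)$ be $q/(3b)$ times the number of lines of group $k$ through the point $p$. Then
$$\mathbb E\,Y_k(p)=1,\qquad \mathbb E\,Y_k(p)^2\le1+\frac q{3b},\qquad \mathbb E\,Y_k(p)Y_k(p')\le1\quad(p\ne p').$$
List the points of each set $B$ as $p_1(B),p_2(B),\dots$, and define a function of the lines by
$$Z=\mathbb E_B\prod_{k\le|B|}Y_k(p_k(B)).$$
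The groups are independent, so $\mathbb EZ=1$. If $B'$ is an independent copy of $B$, then
$$\mathbb EZ^2\le\mathbb E\Big(1+\frac q{3b}\Big)^{|B\cap B'|}=\mathbb E_B\sum_{A\subseteq B}\Big(\frac q{3b}\Big)^{|A|}\Pr(A\subseteq B')\le\Big(1+\frac2{3b}\Big)^b<2.$$
By Cauchy–Schwarz, $\Pr(Z>0)\ge1/2$. When $Z>0$, the lines cover a set in the support of $B$. ∎

Fix $M>0$. For $X\subseteq\Pi$, let $u^X$ equal $M$ on $X$ and zero elsewhere.

**Proposition 2.** *Let $U$ be the output of a monotone program of fan-in $w$ and size at most $2^{n-2}$. There are a thin set $S$ and a nonempty union $T$ of at most $c$ lines such that $U(u^T)\ge U(u^S)$.*

*Proof.* Let $S$ be the graph of a uniformly random function $\mathbb F_q\to\mathbb F_q$. Then $\Pr(A\subseteq S)\le q^{-|A|}$. A given line contains more than $\kappa$ points of $S$ with probability at most $1/(\kappa+1)!\le2^{-\kappa}\le1/(4m)$. So $S$ is thin with probability at least $3/4$.

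Let $T$ be the union of $c$ independent uniform lines. Lemma 1 applies to $T$ with $b=wn$ and failure probability $\gamma=2^{-\kappa n}$.

*Approximators.* Regard each input and step as a function of $X$ through $u^X$. Each step $v$ equals a nondecreasing function $\Phi$ of its predecessors that is defined for all real arguments. Indeed, let $\Phi(\xi)$ be the largest $v(X)$ over sets $X$ whose predecessor values are at most $\xi$, or $\min_Xv(X)$ if there is no such set.

Call a nondecreasing set function *$b$-local* if every set has a subset of size at most $b$ with the same value. We assign an $n$-local function $\tilde v$ to each input and step $v$. Inputs are $1$-local and are left unchanged.

For a step $v$, let $H$ be $\Phi$ applied to the approximators of its predecessors. Then $H$ is $wn$-local. For $|A|\le n$, let $a(A)$ be the largest number such that
$$\Pr\big(H(A\cup T)\ge a(A)\big)\ge1-\gamma,$$
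and define
$$\tilde v(X)=\max\{a(A): A\subseteq X,\ |A|\le n\}.$$

*Error on $T$.* If $\tilde v(T)>H(T)$, then $H(A\cup T)<a(A)$ for some $A$ with $|A|\le n$. Hence
$$\Pr\big(\tilde v(T)>H(T)\big)\le(m+1)^n\gamma\le2^{-n}. \tag{2}$$

*Error on $S$.* We claim that
$$\Pr\big(\tilde v(S)<H(S)\big)<2^{-n}. \tag{3}$$
Suppose not, and condition $S$ on this event. Choose $B=B(S)\subseteq S$ with $|B|\le wn$ and $H(B)=H(S)$. Under the conditional law, $\Pr(A\subseteq B)\le2^nq^{-|A|}$ for all $A$.

Let $A$ be maximal under inclusion subject to $\Pr(A\subseteq B)\ge(2/q)^{|A|}$. Such a set exists, since the empty set qualifies. The two inequalities give $|A|\le n$. By maximality, $B\setminus A$ is spread after conditioning further on $A\subseteq B$.

Among the outcomes $S$ that remain, let $S_0$ minimize $H$. By Lemma 1, with probability at least $1-\gamma$ the set $A\cup T$ contains $B(S)$ for some remaining $S$. Thus $a(A)\ge H(S_0)$. Since $A\subseteq S_0$, we get $\tilde v(S_0)\ge H(S_0)$, a contradiction. This proves (3).

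*The output.* Sum (2) and (3) over the steps, and use induction along the program. This gives
$$\Pr\big(\tilde U(T)\le U(T)\big)\ge\tfrac34,\qquad \Pr\big(\tilde U(S)\ge U(S)\big)\ge\tfrac34 .$$
Condition on the event that $S$ is thin and $\tilde U(S)\ge U(S)$, which has probability at least $1/2$. Choose $B(S)\subseteq S$ of size at most $n$ with $\tilde U(B(S))=\tilde U(S)$. For nonempty $A$, we have $\Pr(A\subseteq B)\le2q^{-|A|}$, so $B$ is spread.

By Lemma 1, and since $\gamma<3/4$, some outcome $T$ contains one of these sets $B(S)$ and satisfies $\tilde U(T)\le U(T)$. Then
$$U(T)\ge\tilde U(T)\ge\tilde U(S)\ge U(S).\qquad∎$$

## V. Full FIFO Networks

We now build a network with one bottleneck for each line. A thin set of entries overloads none of them, while the entries on a few lines are throttled by a few of them. A *merge tree* is a binary tree of merges, whose leaves and root are links.

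**Example 1 (Point–line network).** For $\eta\in(0,1]$, let $M=2q/\eta^2$ and $\varphi_a=M-a$. Each point $i\in\Pi$ has a *main road* of links $(i,0),\dots,(i,q)$, and $(i,0)$ is entry $i$. For $0\le a<q$, link $(i,a)$ has
$$d(x)=\frac{(1+\eta)\varphi_a\,x}{\eta\varphi_a+x},\qquad s(x)=2M-x. \tag{4}$$
It ends at a diverge with turn ratio $\varphi_{a+1}/\varphi_a$ to $(i,a+1)$ and turn ratio $1/\varphi_a$ to a *ramp*. This ramp belongs to the line of slope $a$ through $i$.

The $q$ ramps of each line are the leaves of a merge tree whose root is an exit. All links of this *line tree*, including the ramps, are linear of capacity $\kappa$.

For $\eta=1$, we complete the network with a merge tree that has leaves $(i,q)$ and root $o$. Its links are linear of capacity $m$. The network has $O(q^3)$ links.

Let $S$ be thin. Routing $u^S$ by the turn ratios gives flow $\varphi_a$ on $(i,a)$ and flow $1$ on each ramp of $i$ for $i\in S$, and no flow on the other main roads. We call these the *nominal flows*. They respect the capacities of the line trees because $S$ is thin. They respect those of the links (4) because $d(\varphi_a)=\varphi_a\le s(\varphi_a)$.

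In a full FIFO network, let $a_i$ be the supremum of $V(u)$ over vectors $u$ supported on entry $i$. Let $\Lambda$ be the ratio of the largest to the smallest nonzero $a_i$.

**Theorem 1.** *Let $\eta=1$.*

*(a) Every network of Section II has a monotone bound of fan-in $2$ and size $O(m^{3/2}\log(2m\Lambda))$ with $U(u)\le4\lceil\sqrt m\,\rceil\,V(u)$ for all $u$.*

*(b) On the network of Example 1, every monotone bound of fan-in $w$ and size at most $2^{n-2}$ satisfies, for some $u$,*
$$U(u)\ge\frac{\sqrt m}{3\kappa^2w^2n^3}\,V(u)>0 .$$

*Proof.* Let $\pi_{il}$ be the fraction of the flow of entry $i$ that the turn ratios send through link $l$. Then
$$V(u)=\max\Big\{\sum_i\pi_{io}r_i:\ 0\le r\le u,\ \ \sum_i\pi_{il}r_i\le C_l\ \text{ for all }l\Big\}, \tag{5}$$
which is a version of the ramp metering program of [19]. Indeed, each feasible $r$ gives a free-flow equilibrium. Conversely, for $\eta=1$ the flows obey the turn ratios at all times. Densities are bounded, so every limit point of the time-averaged flows is conserved. It also respects the capacities, and hence gives a feasible $r$.

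(a) Discard the entries with $\pi_{io}=0$. Write $\hat u_i=\pi_{io}u_i$ and $|\xi|=\sum_i\xi_i$. By (5),
$$V(u)=\max\{|\xi|:\xi\in P,\ \xi\le\hat u\},$$
where $P$ is compact, convex, and closed downward in the nonnegative orthant. The largest value of $\xi_i$ on $P$ is $a_i>0$. For every $\xi\in P$,
$$W_\xi(u):=\sum_i\min\{\hat u_i,\xi_i\}\le V(u).$$

Let $\rho=\lceil\sqrt m\,\rceil$. For $\tau>0$, let $P_\tau$ consist of the $\xi\in P$ with $|\xi|=2\rho\tau$ and all $\xi_i\le\tau$. Define the *overlap* of $\xi$ and $\xi'$ as $\sum_i\min\{\xi_i,\xi'_i\}$. No $\rho$ vectors of $P_\tau$ have all pairwise overlaps at most $\tau$, since that would give
$$m\tau\ge\sum_i\max_j\xi^j_i\ge2\rho^2\tau-\binom\rho2\tau>m\tau .$$
So we may choose a maximal family in $P_\tau$ with pairwise overlaps at most $\tau$, and it has fewer than $\rho$ members.

Form a list from these families for $\tau=2^ja_{\min}/m$, $j=0,1,\dots$. Only $O(\log(2m\Lambda))$ of them are nonempty, since $P_\tau=\emptyset$ for $\tau>ma_{\max}$. Add the axis vectors $a_ie_i$ and the vector $a/m$, all of which lie in $P$. Let $W$ be the maximum of $W_\xi$ over the list. It has a program of the stated size, and $W\le V$. We show that $V\le4\rho W$, so that $U=4\rho W$ proves (a).

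The axis vectors give $\min\{\hat u_i,a_i\}\le W$ for all $i$. If $W<a_{\min}/m$, then $\hat u\le a/m$, and so $W\ge|\hat u|\ge V$.

Otherwise, choose $\tau$ on the grid with $W\le\tau<2W$. An optimal $\xi$ has all $\xi_i\le\tau$. If $V\ge2\rho\tau$, scaling $\xi$ down gives a vector of $P_\tau$ below $\hat u$. By maximality, its overlap with some listed vector, possibly itself, exceeds $\tau$. Then $W>\tau$, a contradiction. Hence $V<2\rho\tau<4\rho W$.

(b) Take $S$ and $T$ from Proposition 2. The nominal flows give a free-flow equilibrium with flow $q\varphi_q=q^2$ on $o$. Thus
$$U(u^T)\ge U(u^S)\ge V(u^S)\ge q^2 .$$
In (5), the objective is $q\sum_ir_i/M$, and each line $L$ imposes $\sum_{i\in L}r_i/M\le\kappa$. Since $T$ is covered by at most $c$ lines, $0<V(u^T)\le q\kappa c$. The ratio is at least $q/(\kappa c)$, as claimed. ∎

For fixed $w$ and $0<\alpha\le1/2$, part (b) shows that the factor $m^{1/2-\alpha}$ requires size $\exp(m^{\alpha/3-o(1)})$.

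We remark that part (a) improves on the worst case of the embedding in [1]. Split each of $m\ge2$ entries evenly. Merge the first branches into $o$ and the second branches into an exit of capacity $1/2$. Let all links be linear, with capacity $m$ apart from that exit. At $u=\mathbf 1$, (5) gives $V=1/2$. Let $\hat y$ have the free-flow densities for $\delta=\mathbf 1$ on the entries and the first tree, and zero on the second tree. Then $G(\hat y,\mathbf 1)\ge0$, so $y^K\ge\hat y$ and $U_K\ge m/2=mV$ for every $K$.

## VI. Partial FIFO Networks

For $\eta<1$, a congested diverge no longer preserves its turn ratios. It can therefore act as a threshold, passing almost nothing to one branch until the other is saturated.

**Example 2 (Overflow).** Let $0<\eta<1$. An *overflow* has a threshold $Q>0$, an excess $R\ge1$, a storage allowance $\sigma\ge2$, and a leak $\lambda\in(0,1]$. Put
$$\theta=\sigma+\frac{2Q}{1-\eta},\qquad\beta=\frac\lambda\theta\le\frac12 .$$
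The overflow is a diverge of three linear links:

- the incoming *buffer*, of capacity $Q+1+R+R/((1-\eta)\beta)$;
- the *drain*, an exit of capacity $Q+1$, with turn ratio $1-\beta$;
- the *spill*, of capacity at least $R$, with turn ratio $\beta$.

We write $x_{\rm b}$ for the buffer density, and $f_{\rm dr}$ and $f_{\rm sp}$ for the flows into the drain and the spill.

Below, *eventually* means for almost every sufficiently large $t$.

**Lemma 2.** *An overflow has the following properties.*

*(a) Let the drain and spill have densities $Q+1$ and $R$. At some buffer density, $f_{\rm dr}=Q+1$, $f_{\rm sp}=R$, and the buffer supply is at least $Q+1+R$.*

*(b) Along any trajectory, let $z(t)$ be Lipschitz with $x_{\rm b}\le z\le x_{\rm b}+\sigma$. Let $e(t)\ge0$, and suppose that eventually*
$$\dot z\le Q+e-f_{\rm dr}-f_{\rm sp}.$$
*Then $\psi=(z-\theta)^+$ eventually satisfies $\dot\psi+f_{\rm sp}\le e+\lambda$.*

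*Proof.* (a) The quantity $\nu$ in (1) is continuous in $x_{\rm b}$, vanishes at zero, and is at least $(1-\eta)x_{\rm b}$. So $\nu=R/\beta$ at some $x_{\rm b}\le R/((1-\eta)\beta)$. There the buffer supply is at least the buffer capacity, and $f_{\rm sp}=R$. Also $(1-\beta)\nu\ge\theta/2\ge Q+1$, so $f_{\rm dr}$ equals the drain supply $Q+1$.

(b) The drain density obeys $\dot x\le2(Q+1)-2x$, so the drain supply is eventually at least $Q$. If $z>\theta$, then $x_{\rm b}>2Q/(1-\eta)$, and (1) gives $f_{\rm dr}\ge Q$. In that case $\dot\psi=\dot z\le e-f_{\rm sp}$. Almost everywhere on $\{z\le\theta\}$, we have $\dot\psi=0$ and $f_{\rm sp}\le\beta x_{\rm b}\le\lambda$. ∎

We use overflows twice. One on each main road removes the traffic that FIFO cannot block. A final one amplifies the gap that remains.

**Example 3 (Point–line network with overflows).** Let $0<\eta<1$ and $0<\varepsilon\le1$. Take the main roads and line trees of Example 1. Make each link $(i,q)$ the buffer of an overflow with
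$$Q=(1-\eta^2)M=M-2q,\qquad R=q-1,\qquad\sigma=2Mq,\qquad\lambda=\tfrac14 .$$
The $m$ spills are the leaves of a merge tree, the *collector*. Apart from its root, its links are linear of capacity $m$. The root is the buffer of a final overflow with
$$Q^*=\frac m2,\qquad R^*=\frac m2-q-1,\qquad\sigma^*=\frac{2q}\eta J,\qquad\lambda^*=\varepsilon,$$
where $J$ is the total jam density of all links outside the final overflow. The final spill is the exit $o$, with $C_o=R^*$. Since $q\ge5$, we have $C_o\ge m/4$.

The network has $O(m^{3/2})$ links. For fixed $\eta$, its jam densities, Lipschitz constants, and reciprocal turn ratios are bounded by a polynomial in $m$ and $1/\varepsilon$.

**Theorem 2.** *Let $0<\eta<1$, $0<\varepsilon\le1$, and $48\kappa^2w^2n^3\le\eta\sqrt m$. On the network of Example 3, every monotone bound of fan-in $w$ and size at most $2^{n-2}$ satisfies, for some $u$,*
$$U(u)\ge C_o\ge m/4\qquad\text{and}\qquad V(u)\le\varepsilon .$$

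*Proof.* Take $S$ and $T$ from Proposition 2. We show that $u=u^T$ has both properties.

*The demand $u^S$ saturates $o$.* Give the links (4) and the line trees the free-flow densities of the nominal flows. For $i\in S$, buffer $i$ receives $\varphi_q=Q+1+R$. Put its overflow in the state of Lemma 2(a), and leave the overflows with $i\notin S$ empty.

The collector then carries $q(q-1)=Q^*+1+R^*$ in free flow to the final buffer. Put the final overflow in the state of Lemma 2(a) as well. No buffer supply restricts its inflow, so this state is an equilibrium for $\delta=u^S$, with flow $C_o$ on $o$. Hence
$$U(u^T)\ge U(u^S)\ge V(u^S)\ge C_o.$$

*Each spill is controlled by one ramp.* Consider any trajectory with $0\le\delta(t)\le u^T$. For $i\in T$, choose one of the lines forming $T$ that contains $i$. Let $a$ be its slope, and let $r_i(t)$ be the flow into the corresponding ramp of $i$.

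At that diverge, (1) gives $\mu\le\varphi_ar_i$, and (4) gives $d\le(1+\eta)\varphi_a$. The flow that continues along the main road is therefore at most
$$\nu\le\eta Mr_i+(1-\eta^2)M=\frac{2q}\eta r_i+Q .$$
Let $z_i$ be the total density on $(i,a+1),\dots,(i,q)$. It satisfies the hypotheses of Lemma 2(b) with $e=(2q/\eta)r_i$.

For $i\notin T$, let $z_i$ be the total density on the whole main road. This road receives no traffic, so the lemma applies with $e=0$. Writing $\psi_i=(z_i-\theta)^+$ and summing over $i$, we eventually have
$$\sum_i\big(\dot\psi_i+f_{{\rm sp},i}\big)\le\frac m4+\frac{2q}\eta\sum_{i\in T}r_i . \tag{6}$$

*The ramps are controlled by a few exits.* Let $Y$ be the total density in the trees of the lines forming $T$, and let $\bar Y$ be their total jam density. Each of these at most $c$ trees discharges at most $2\kappa$. Hence
$$\dot Y\ge\sum_{i\in T}r_i-2\kappa c . \tag{7}$$

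*The final overflow only leaks.* Let $X$ be the total density in the collector, including the final buffer, and put
$$z=X+\sum_i\psi_i+\frac{2q}\eta(\bar Y-Y).$$
The three terms involve disjoint sets of links, and $\psi_i\le z_i$. Thus $x^*_{\rm b}\le z\le x^*_{\rm b}+\sigma^*$, where stars refer to the final overflow. By (6) and (7), eventually
$$\dot z\le\frac m4+\frac{4q\kappa c}\eta-f^*_{\rm dr}-f^*_{\rm sp}\le Q^*-f^*_{\rm dr}-f^*_{\rm sp}.$$
The last inequality holds because the hypothesis of the theorem says $\kappa c\le\eta q/16$.

Lemma 2(b) with $e=0$ now gives a bounded function $\psi^*$ with $\dot\psi^*+f^*_{\rm sp}\le\varepsilon$ eventually. So the long-run average inflow of $o$ is at most $\varepsilon$. Since $x_o$ is bounded, the same holds for its outflow, and $V(u^T)\le\varepsilon$. ∎

For fixed $\eta$ and $w$, the theorem covers all sizes up to $\exp(m^{1/6-o(1)})$. This is not an effect of large parameters. With $\varepsilon=1/m$, all parameters are polynomial in $m$. If the diverges of that same network are made non-FIFO, Proposition 1 gives additive error $\varepsilon$ in polynomially many steps.

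We also note that both lower bounds use the validity of $U$ only at equilibria under constant demand. They therefore hold even for methods that claim to bound only equilibrium flows.

## VII. Decomposition Functions: General Junction

In the examples of [1], a turn ratio depends only on the outgoing link, and the decomposition function is a short formula. We now allow turn ratios $\beta_{il}$ that also depend on the incoming link $i$. For full FIFO, the obstruction then appears in a single evaluation of a decomposition function.

Consider one junction with a linear incoming link of capacity $1$ for each point of $\Pi$. Its outgoing links are an exit for each line and one further exit $o$. With $\beta=(q+2-1/q)^{-1}$, set $\beta_{io}=\beta$, $\beta_{iL}=\beta$ for $i\in L$, and $\beta_{iL}=\beta/m$ for $i\notin L$. For each $i$, these ratios sum to one. Let $s_L(0)=(\kappa+1)\beta$ and $s_o(0)=1$.

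A *full FIFO rule* sends flows $\beta_{il}r_i$ with $0\le r_i\le d_i$, respects all supplies, and takes $r=d$ whenever the supplies permit. The rule of [19] is an example. Let $g$ be any decomposition function for the resulting dynamics. If the outgoing links are empty in the state $y$, the sign conditions give
$$g_o(y,0)\ge g^*_o(y):=\sup_{0\le z\le y}F_o(z).$$
The right side is the value of the tight decomposition function of [5].

**Corollary 1.** *Take any full FIFO rule at this junction. Suppose that, on states with empty outgoing links, $g_o(y,0)$ is computed from the incoming densities by a monotone program of fan-in $w$ and size at most $2^{n-2}$. Then some such state has $g_o(y,0)>0$ and*
$$g_o(y,0)\ge\frac{\sqrt m}{6\kappa^2w^2n^3}\,g_o^*(y).$$

*Proof.* Apply Proposition 2 with $M=1$, and let $y^S$ and $y^T$ be the resulting states. At $y^S$, all supplies suffice, so
$$g_o(y^T,0)\ge g_o(y^S,0)\ge F_o(y^S)=\beta q.$$
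At any $z\le y^T$, the vector $r$ is supported on $T$, and $\sum_{i\in L}r_i\le\kappa+1$ for each line $L$. Hence $g_o^*(y^T)\le2\beta\kappa c$. ∎

## VIII. Conclusions

We have studied how accurately short order-preserving computations of bounded fan-in can bound long-run traffic flow under uncertain demand. The standard embedding converges to the exact value for non-FIFO networks. For full FIFO networks, the best worst-case factor at polynomial size is $m^{1/2\pm o(1)}$. For each fixed FIFO fraction strictly between zero and one, no factor can be guaranteed at that size. It remains open whether the exponent $1/6$ can be increased, and whether similar lower bounds hold for planar networks or for certificates of convergence at a fixed demand.
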